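\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}

\title{An elementary proof of the limiting spectrum of\\paired Gaussian matrices with pseudo-inverse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X,Y$ be rectangular matrices whose corresponding entries form i.i.d.\ centred Gaussian pairs, and whose two dimensions grow proportionally. Cohen derived the support of the limiting eigenvalue distribution of $XY^\dagger$ from the non-Hermitian Wishart law and a conjecture on the absence of outliers. We give a short proof which needs neither, based on the second moment of a determinant. It treats real and complex entries together, and also yields the limiting density and almost sure convergence.
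\end{abstract}

\section{Introduction}
We study the eigenvalues of $XY^\dagger$, where $X,Y$ are correlated rectangular Gaussian matrices and $Y^\dagger$ is the Moore-Penrose pseudo-inverse.

\begin{definition}[Paired Gaussian Matrices]\label{def}
Let $x,y$ be complex random variables of non-zero variance such that $(\mathrm{Re}\,x,\mathrm{Im}\,x,\mathrm{Re}\,y,\mathrm{Im}\,y)\sim\mathcal{N}(0,\Gamma)$, where $\Gamma\in\R^{4\times4}$ may be singular. Matrices $X,Y\in\C^{N\times P}$ are paired Gaussian matrices with entries $(x,y)$ if the pairs $(X_{ij},Y_{ij})$ are independent copies of $(x,y)$.
\end{definition}

This includes all three models of \cite{cohen}: real, complex with independent components, and general complex. We omit the factor $1/N$ placed there in the covariance, since it cancels in $XY^\dagger$. Throughout, the law of the entries is fixed, $N\to\infty$ and $P/N\to\alpha\in(0,\infty)$. We write
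\[
\sigma_x^2=\E|x|^2,\qquad \sigma_y^2=\E|y|^2,\qquad \tau\sigma_x\sigma_y=\E\,x\bar y,\qquad \beta=\max\{\alpha,1/\alpha\}.
\]

The main theorem of Cohen \cite[Theorem 3]{cohen} states that for $\alpha\ne1$ the limiting spectrum of $XY^\dagger$ fills a disc, to which the origin is added if $\alpha<1$. The argument there starts from the limiting law of $XY^*$, found by Akemann, Byun and Kang \cite{abk} for circularly symmetric entries, and assumes the conjecture that $XY^*$ has no outliers.

There is a shortcut when $(x,y)$ is circularly symmetric. The residual of the regression of $x$ on $y$ is then independent of $y$, which reduces the problem to the induced spherical ensemble solved by Fischmann and Forrester \cite{ff}. This independence fails in general, even with independent components. For instance, if $y$ is a standard complex Gaussian and $x=\bar y$, then $\tau=0$ although $Y$ determines $X$. We instead compute the size of the characteristic polynomial directly, by one argument for every $\Gamma$. No limit theorem for random matrices, joint eigenvalue density or bound on the least singular value is used.

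\section{Results}
Let $n=\min\{N,P\}$ and $m=\max\{N,P\}$, so that $m/n\to\beta$. The first two results concern paired Gaussian matrices $A,B\in\C^{n\times m}$ with entries $(a,b)$. The covariance enters through three numbers,
\[
r=|\E\,a\bar b|^2,\qquad s=\E|a|^2\,\E|b|^2,\qquad t=|\E\,ab|^2,
\]
which satisfy $s>0$ and $0\le r,t\le s$.

\begin{theorem}\label{th1}
For $0\le k\le n$, the mean squared modulus of every $k\times k$ minor of $AB^*$ is at most
\begin{equation}\label{eq:D}
D_k=\frac{k!\,m!}{(m-k)!}\sum_{i+j+l=k}\binom{m-k+i}{i}r^is^jt^l,
\end{equation}
with equality for principal minors. In particular, $\E|\det AB^*|^2=D_n>0$.
\end{theorem}
As $t\le s$, the value of $t$ changes $D_n$ by a factor of at most $n+1$. This is why real and complex entries lead to the same limit.

\begin{theorem}\label{th2}
Almost surely, $\log|\det AB^*|^2=\log D_n+o(n)$ as $N\to\infty$.
\end{theorem}
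Fyodorov and Khoruzhenko \cite{fk} proposed such an exchange of logarithm and expectation as a way to find complex spectra. Han and Song \cite{hs} justified it for classes of matrices with independent entries or independent reciprocal pairs, by combining a fourth moment bound with row-by-row concentration. Our proof has the same outline, but does not rely on their results. They bound the fourth moment by a combinatorial expansion, whereas we deduce the bound from the second moments in Theorem~\ref{th1}. To do so we regularise the logarithm and apply Gaussian concentration, a familiar device for random determinants \cite{cv,bbm}.

For a square matrix $M$, let $\mu_M$ be the uniform probability measure on its eigenvalues, counted with multiplicity. Set
\[
c=\frac{\sigma_x}{\sigma_y}\tau,\qquad v=\frac{\sigma_x^2}{\sigma_y^2}\left(1-|\tau|^2\right).
\]

\begin{theorem}\label{th3}
For paired Gaussian matrices $X,Y$ with $P/N\to\alpha\in(0,\infty)$, almost surely $\mu_{XY^\dagger}$ converges weakly to $\max\{1-\alpha,0\}\,\delta_0+\min\{\alpha,1\}\,\nu$. Here $\nu=\delta_c$ if $|\tau|=1$, and otherwise $\nu$ has density
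\begin{equation}\label{eq:density}
\frac{\beta v}{\pi\left(v+|\lambda-c|^2\right)^2}\qquad\text{on}\quad\left\{\lambda:(\beta-1)|\lambda-c|^2\le v\right\}.
\end{equation}
In particular, for $\alpha\ne1$ the support of the limit is
\begin{equation}\label{eq:support}
\mathcal{S}_{XY^\dagger}=\{0\}_{\alpha<1}\cup\left\{\lambda:\left|\lambda-\frac{\sigma_x}{\sigma_y}\tau\right|^2\le\frac{\sigma_x^2}{\sigma_y^2}\,\frac{1-|\tau|^2}{\beta-1}\right\},
\end{equation}
where the first set is present only if $\alpha<1$.
\end{theorem}
Eq.~\eqref{eq:support} is Cohen's theorem, now unconditional. For circularly symmetric entries, \eqref{eq:density} is a shifted and rescaled case of the density in \cite{ff}. The conjecture on outliers is bypassed, and we make no claim about it.

\section{Proofs}
\begin{proof}[Proof of Theorem~\ref{th1}]
For two lists of $k$ vectors in $\C^m$, put $[u;w]=\det(u_p^{T}w_q)_{p,q\le k}$. Let $a_p,b_p$ be the rows of $A,B$. The leading $k\times k$ minor has squared modulus
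\[
[a_1,\dots,a_k;\bar b_1,\dots,\bar b_k]\,[\bar a_1,\dots,\bar a_k;b_1,\dots,b_k],
\]
which is linear in each of its $4k$ arguments. Different rows are independent, and by Wick's formula for four Gaussian factors,
\begin{equation}\label{eq:wick}
\E\,a_p\otimes\bar b_p\otimes\bar a_p\otimes b_p=\sum_{u,w}\left(r\,u\otimes u\otimes w\otimes w+s\,u\otimes w\otimes u\otimes w+t\,u\otimes w\otimes w\otimes u\right),
\end{equation}
where $u,w$ run over the standard basis. Choosing one of the three terms for each $p$ splits $\{1,\dots,k\}$ into sets $R,S,T$ of sizes $i,j,l$. This choice contributes $r^is^jt^l$ times
\[
\sum_{u,w}\,[u_R,u_S,u_T;\,u_R,w_S,w_T]\;[w_R,u_S,w_T;\,w_R,w_S,u_T],
\]
where $u,w$ now run over lists of $k$ basis vectors.

A bracket of basis vectors vanishes unless its two lists have no repetitions and differ by a permutation, in which case it is the sign of that permutation. The first bracket thus requires that $u$ has no repetitions and that $(w_S,w_T)$ permutes $(u_S,u_T)$. The second requires that $w_T$ avoids $u_S$, so $w_T$ permutes $u_T$ and $w_S$ permutes $u_S$. The remaining list $w_R$ can be any list without repetitions which avoids $u_S,u_T$. Both brackets then equal the product of the signs of these two permutations, and the summand is $1$. The sum is therefore
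\[
\frac{m!}{(m-k)!}\;j!\,l!\;i!\binom{m-k+i}{i}.
\]
There are $k!/(i!\,j!\,l!)$ splittings with these sizes, which gives \eqref{eq:D}.

For any other minor, order its row and column indices so that the common indices occupy the same positions. Different positions are still independent. At a position holding two different indices, the row of $A$ is independent of the row of $B$, so only the $s$ term of \eqref{eq:wick} is present. This deletes some of the non-negative contributions above, and none if the minor is principal.
\end{proof}

We use Eq.~\eqref{eq:D} through the following two estimates.

\begin{corollary}\label{cor}
The second moments satisfy
\begin{gather}
\log D_n=\log\frac{n!\,m!}{(m-n)!}+\sum_{h=1}^n\log\max\left\{s,\;r\,\frac{m-n+h}{h}\right\}+O(\log n),\label{eq:size}\\
\binom{n}{h}^2D_{n-h}\le\frac{(nm/s)^h}{h!^4}\,D_n\qquad(0\le h\le n).\label{eq:ratio}
\end{gather}
\end{corollary}
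\begin{proof}
The sum in $D_n$ has at most $(n+1)^2$ terms. As $t\le s$, a largest one has $l=0$, and so is of the form $s^{n-i}\prod_{h\le i}\bigl(r(m-n+h)/h\bigr)$. The factors in this product are non-increasing in $h$, so maximising over $i$ gives \eqref{eq:size}.

Next, compare the term $(i,j+1,l)$ of $D_k$ with the term $(i,j,l)$ of $D_{k-1}$. The ratio of their binomial coefficients is $\frac{m-k+1}{m-k+1+i}\ge\frac{m-k+1}{m}$, so $D_k\ge\frac sm\,k\,(m-k+1)^2D_{k-1}$. Iterating and using $m\ge n$ gives $D_n\ge(s/m)^h\binom nh h!^3D_{n-h}$. Since $\binom nh\le n^h/h!$, this implies \eqref{eq:ratio}.
\end{proof}

Theorem~\ref{th2} needs two facts about a standard real Gaussian vector $g$ of any dimension. The first is the Maurey-Pisier inequality \cite[Chapter 2]{pisier}: if $F$ is a smooth real function, and $F$ and $\nabla F$ grow at most polynomially, then
\begin{equation}\label{eq:pisier}
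\E\exp\left(F(g)-\E F(g)\right)\le\E\exp\left(\tfrac{\pi^2}{8}|\nabla F(g)|^2\right).
\end{equation}
The second is a weak form of the Carbery-Wright inequality \cite{cw}. We prove it using the same rotation of two Gaussian vectors that underlies \eqref{eq:pisier}.

\begin{lemma}\label{lem}
Let $f\not\equiv0$ be a complex polynomial of degree at most $d$, where $d\ge1$. Then $\xi=\log|f(g)|^2$ is integrable, and $\E\exp\left(|\xi-\E\xi|/(8d)\right)\le C_0$ for an absolute constant $C_0$.
\end{lemma}
\begin{proof}
Let $(g',\xi')$ be an independent copy of $(g,\xi)$, and put $g_\theta=g\cos\theta+g'\sin\theta$. Almost surely, $f(g_\theta)$ is a non-zero trigonometric polynomial of degree at most $d$. Its modulus is thus proportional to $\prod_{j=1}^{2d}|e^{\ii\theta}-z_j|$ for some $z_j\in\C$, possibly zero. By the inequality of arithmetic and geometric means,
\[
\left|\frac{f(g_{\theta+\pi/2})}{f(g_\theta)}\right|^{1/(4d)}\le\frac1{2d}\sum_{j=1}^{2d}\left(1+\frac{2}{|e^{\ii\theta}-z_j|}\right)^{1/2}.
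\]
Since $|e^{\ii\theta}-z|\ge|\sin(\theta-\arg z)|$, the average of the right side over $\theta\in[0,2\pi]$ is at most an absolute constant, which we call $C_0/2$. For each $\theta$, the pair $(g_\theta,g_{\theta+\pi/2})$ has the law of $(g,g')$. Hence $\E e^{(\xi'-\xi)/(8d)}\le C_0/2$, and $\E e^{|\xi'-\xi|/(8d)}\le C_0$ by symmetry. Fubini's theorem shows that $\xi$ is integrable, and Jensen's inequality in $\xi'$ gives the bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th2}]
Write each pair of entries of $A,B$ as a fixed real-linear image of a standard Gaussian vector in $\R^4$. Collect these vectors into $g=(g_1,\dots,g_n)$, where $g_p\in\R^{4m}$ determines row $p$. Let $W=AB^*$ and $L=\log|\det W|^2$. As $\E e^L=D_n>0$, the determinant is a non-zero polynomial in $g$, so $L$ is integrable by Lemma~\ref{lem}. Constants below do not depend on $N$.

\emph{Concentration.} For almost every value of the other rows, $\det W$ is a non-zero polynomial of degree at most $2$ in $g_p$. Let $\E_p$ average over $g_p$ alone. Expanding the exponential and applying Lemma~\ref{lem} with $d=2$, we get
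\[
\E_p\,e^{\gamma(L-\E_pL)}\le1+(16\gamma)^2C_0\le e^{C\gamma^2}\qquad\text{for }|\gamma|\le1/16.
\]
Now $L-\E L$ is the sum of the martingale differences $\eta_p=\E[L-\E_pL\mid g_1,\dots,g_p]$. By Jensen's inequality, $\E[e^{\gamma\eta_p}\mid g_1,\dots,g_{p-1}]\le e^{C\gamma^2}$, so $\E e^{\gamma(L-\E L)}\le e^{Cn\gamma^2}$. By Markov's inequality, for each $\delta>0$ there is $\kappa>0$ such that
\begin{equation}\label{eq:conc}
\Pr\left(|L-\E L|>\delta n\right)\le2e^{-\kappa n}.
\end{equation}

\emph{Fourth moment.} Let $\varepsilon=n^{3/5}$ and $F=\log\det(WW^*+\varepsilon^2I)$, so that $F\ge L$. By the Cauchy-Binet formula, the coefficient of $\varepsilon^{2h}$ in $e^F$ is the sum of the squared moduli of all minors of $W$ of size $n-h$. Theorem~\ref{th1} and Eq.~\eqref{eq:ratio} give
\begin{equation}\label{eq:reg}
\E e^F\le D_n\sum_{h\ge0}\left(\frac{z^h}{h!}\right)^4\le D_n\,e^{4z},\qquad\text{where } z=\left(\varepsilon^2nm/s\right)^{1/4}=O(n^{4/5}).
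\end{equation}
Moreover, $\dd F=2\,\mathrm{Re}\,\mathrm{tr}\left[K(\dd A\,B^*+A\,\dd B^*)\right]$, where $K=W^*(WW^*+\varepsilon^2I)^{-1}$ has operator norm at most $1/(2\varepsilon)$. Since $A,B$ are linear in $g$ with Frobenius norms $O(|g|)$, we have $|\nabla F|\le C|g|/\varepsilon$. Apply \eqref{eq:pisier} to $2F$, noting that $|g|^2$ is $\chi^2$-distributed with $4nm$ degrees of freedom. For large $n$,
\begin{equation}\label{eq:fourth}
\E e^{2L}\le\E e^{2F}\le e^{2\E F}\left(1-C'/\varepsilon^2\right)^{-2nm}\le D_n^2\,e^{O(n^{4/5})},
\end{equation}
where the last step uses $e^{\E F}\le\E e^F$ and \eqref{eq:reg}.

\emph{Conclusion.} By the Cauchy-Schwarz inequality, \eqref{eq:conc} and \eqref{eq:fourth},
\[
e^{\E L}\le D_n=\E e^L\le e^{\E L+\delta n}+\left(\E e^{2L}\right)^{1/2}\Pr(L>\E L+\delta n)^{1/2}=e^{\E L+\delta n}+o(D_n).
\]
As $\delta$ is arbitrary, $\E L=\log D_n+o(n)$. The bound \eqref{eq:conc} is summable in $N$, so $L=\E L+o(n)$ almost surely by the Borel-Cantelli lemma.
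\end{proof}

It remains to write the characteristic polynomial of $XY^\dagger$ as a ratio of two such determinants, and to recover the eigenvalue distribution from its logarithmic potential. The latter step is standard (see \cite{bc}), and we include the details.

\begin{proof}[Proof of Theorem~\ref{th3} for $P\ge N$]
Dividing both matrices by $\sigma_y$, we may assume $\sigma_y=1$. By Theorem~\ref{th1}, $\det YY^*$ is a non-zero polynomial in the underlying Gaussian variables. Thus, almost surely, $Y^\dagger=Y^*(YY^*)^{-1}$ and
\[
U_N(\lambda):=\int\log|\lambda-z|\,\dd\mu_{XY^\dagger}(z)=\frac1{2n}\log\frac{\left|\det\left((\lambda Y-X)Y^*\right)\right|^2}{\left|\det(YY^*)\right|^2}.
\]
Fix $\lambda$ with $\rho=|\lambda-c|>0$. The pair $(\lambda Y-X,Y)$ has $r=\rho^2$ and $s=\rho^2+v$, and the pair $(Y,Y)$ has $r=s=1$. Applying Theorem~\ref{th2} and Eq.~\eqref{eq:size} to both, we obtain almost surely
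\[
U_N(\lambda)=\frac1{2n}\sum_{h=1}^n\log\max\left\{\rho^2,\;\frac{h\,(\rho^2+v)}{m-n+h}\right\}+o(1).
\]
The summands lie between $\log\rho^2$ and $\log(\rho^2+v)$, so by bounded convergence
\begin{equation}\label{eq:U}
U_N(\lambda)\longrightarrow U(\lambda):=\frac12\int_0^1\log\max\left\{\rho^2,\;\frac{u\,(\rho^2+v)}{\beta-1+u}\right\}\dd u .
\end{equation}

We claim that $\Delta U=2\pi\nu$ as distributions. If $v=0$ this holds because $U=\log\rho$. If $v>0$, the maximum in \eqref{eq:U} equals $\rho^2$ exactly for $u\le u_0=\min\{1,(\beta-1)\rho^2/v\}$, and so
\[
\rho\,\partial_\rho U=u_0+(1-u_0)\frac{\rho^2}{\rho^2+v}=\min\left\{1,\;\frac{\beta\rho^2}{\rho^2+v}\right\}.
\]
This function is continuous, is $O(\rho^2)$ near $0$, and rises to $1$. Hence $\Delta U/(2\pi)$ is the probability measure with density $(2\pi\rho)^{-1}\partial_\rho(\rho\,\partial_\rho U)$, which is \eqref{eq:density}.

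By Fubini's theorem, almost surely \eqref{eq:U} holds for almost every $\lambda$. Fix such an outcome and a disc $\Omega$, and let $\ell_N=\int\log(1+|z|)\,\dd\mu_{XY^\dagger}(z)$. The functions $\lambda\mapsto\log\frac{|\lambda-z|}{1+|z|}$ are bounded in $L^2(\Omega)$ uniformly in $z\in\C$, and hence so are their averages $U_N-\ell_N$. By Fatou's lemma and \eqref{eq:U}, no subsequence of $\ell_N$ tends to infinity. So $U_N$ is bounded in $L^2(\Omega)$, and by uniform integrability it converges to $U$ in $L^1(\Omega)$. Therefore $\mu_{XY^\dagger}=\Delta U_N/(2\pi)\to\nu$ as distributions. All these measures have mass $1$, so they converge weakly.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th3} for $P<N$]
The spectrum of $XY^\dagger$ is that of the $P\times P$ matrix $Y^\dagger X$ with $N-P$ zeros added. Since $(Y^\dagger X)^T=X^T(Y^T)^\dagger$,
\[
\mu_{XY^\dagger}=\left(1-\frac PN\right)\delta_0+\frac PN\,\mu_{X^T(Y^T)^\dagger}.
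\]
The transposes $X^T,Y^T$ are $n\times m$ paired Gaussian matrices with the same entries $(x,y)$. By the previous case, $\mu_{X^T(Y^T)^\dagger}\to\nu$ almost surely.
\end{proof}

For $\alpha=1$, which is excluded in \cite{cohen}, the two cases apply to the subsequences with $P\ge N$ and $P<N$ and give the same limit. Its support is the whole plane if $|\tau|<1$.

\end{document}
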